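# How many neurons does it take to count most correlated memories?

Claude

*Autonomous unpublished manuscript*

**Summary.** The 1-2-3-many sketch of Dasgupta, Hattori and Navlakha [1] counts repetitions of $N$ distinct items. For Gaussian projections and unit vectors with pairwise inner products at most $\zeta$, their guarantee uses $N^{(1+\zeta)/(1-\zeta)+o(1)}$ neurons. We show that with stronger synaptic depression and a suitable threshold, $N^{1/\sqrt{1-\zeta}+\epsilon}$ neurons give exact counts for all but polynomially many inputs of any such universe, however large. It follows that almost all stored items are counted correctly if they are sampled from a sufficiently spread distribution. If $\zeta$ is below an absolute constant, the same holds for arbitrary stored items.

The exponent $1/\sqrt{1-\zeta}$ is optimal. In high dimension, no layer of fixed-threshold neurons with saturating synapses, wired without knowledge of the items, improves on it with any readout. For the Gaussian sketch with constant depression strength, as analyzed in [1], the optimal exponent is $1/(1-\zeta)$.

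## 1. Methods

**Inputs and streams.** Fix $0<\zeta<1$. A *universe* is a set $\mathcal X\subset\mathbb R^d$ of unit vectors with $x\cdot y\le\zeta$ for all distinct $x,y\in\mathcal X$. Neither $d$ nor $|\mathcal X|$ is restricted. The *stored items* form a set $B\subset\mathcal X$ with $|B|\le N$. A *stream over $B$* repeats each stored item any number of times, possibly zero. A query is a point $x\in\mathcal X$, and the correct answer is its frequency $f_x$.

**Constants.** We write

$$L=\sqrt{2\ln N},\qquad S=\sqrt{1-\zeta},\qquad \kappa=\frac1S,\qquad \tau=\sqrt{\frac{\kappa+1}2},\qquad a=\sqrt{\frac{\kappa-1}2}.$$

These satisfy

$$\tau^2-a^2=1,\qquad \tau^2+a^2=\kappa,\qquad 4\tau^2a^2=\frac{\zeta}{1-\zeta},\qquad \frac a\tau=\frac{\sqrt\zeta}{1+S}.\tag{1}$$

Asymptotic statements refer to $N\to\infty$ with $\zeta$ and $0<\epsilon<1$ fixed. They are uniform in $d$, $\mathcal X$ and $B$.

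## 2. Note 1: Two families of sketches

**(a) The Gaussian 1-2-3-many sketch.** We use the threshold formulation analyzed in [1].

- There are $m$ neurons, with independent rows $\theta_j\sim N(0,I_d)$ and a common threshold $T$.
- The tag of $x$ has bits $z_j=\mathbf 1(\theta_j\cdot x\ge T)$. Its expected number of ones is denoted by $k$.
- Weights start at $1$, and $w_j$ is multiplied by $e^{-\beta}$ whenever neuron $j$ fires.
- The estimate of $f_x$ is the integer nearest to $-\beta^{-1}\ln(w\cdot z/k)$.

**(b) Saturating threshold sketches.** Our main lower bound applies to the following class.

- Neuron $j$ fires when $\theta_j\cdot x\ge T_j$. The pairs $(\theta_j,T_j)$ may have any joint distribution, chosen without knowledge of the universe.
- Each weight is an arbitrary function of the number of times its neuron has fired. This function is constant from some finite count $F$ onward.
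- The readout is an arbitrary function of the query, the wiring and all $m$ weights.

Thresholds that depend on the input, such as an exact top-$k$ rule, fall outside this class.

### 2.1 Pristine neurons

Following the terminology of [1], call a neuron *pristine* for $x$ if it fires on $x$ and on no other stored item. In the Gaussian sketch this has probability

$$p_T(x)=\Pr\big(\theta\cdot x\ge T\text{ and }\theta\cdot y<T\text{ for all }y\in B\setminus\{x\}\big).$$

The analysis in [1] needs most of the tag to be pristine. Under strong depression, one pristine neuron is enough, because it implies

$$e^{-\beta f_x}\le w\cdot z\le m\,e^{-\beta f_x}.\tag{2}$$

If $\beta=3\ln m$ and $k\ge1$, the unrounded estimate is then within $1/3$ of $f_x$.

We may also set a weight to zero at its third firing and read a zero response as "many". This gives a saturating sketch with four weight levels, which returns $\min(f_x,3)$ whenever $x$ has a pristine neuron.

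## 3. Note 2: Theoretical analysis

Theorem 5 in the supplement of [1] assumes $\beta\le1$ and pairwise tag similarities of at most $\beta/(2N)$. For Gaussian rows, the similarity at inner product $\zeta$ is $(k/m)^{(1-\zeta)/(1+\zeta)+o(1)}$. The resulting size, $m=N^{(1+\zeta)/(1-\zeta)+o(1)}$, is our benchmark.

### 3.1 A smaller sketch

**Theorem 1** *Fix $\zeta$ and $\epsilon$, and let $N$ be sufficiently large. Take $m=\lceil N^{\kappa+\epsilon}\rceil$ and $\beta=3\ln m$. There is a threshold $T=T(N,\zeta,\epsilon)$ for which the Gaussian sketch has the following property. For every universe $\mathcal X$ and stored set $B$ there is an exceptional set $E\subset\mathcal X$, not depending on the wiring, such that each $x\in\mathcal X\setminus E$ is counted exactly, after every stream over $B$, with probability at least $1-\exp(-N^{\epsilon/2})$. Moreover:*

*(a) For every $\zeta$, we have $|E|\le N^{2\kappa+4}$.*

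*(b) There are absolute constants $\zeta_0,c_0>0$ such that $|E|\le N^{1-c_0}$ whenever $\zeta\le\zeta_0$.*

The threshold is close to $\tau L$. Up to factors $N^{O(\epsilon)}$, this means $k=N^{(\kappa-1)/2}$ and $m=Nk^2$.

The bound in (a) exceeds $N$, so by itself it says nothing about adversarially chosen stored items. It does cover sampled ones.

**Corollary 2** *For any $\zeta$, draw the $N$ stored items independently from a distribution on a universe whose largest atom is $o(N^{-2\kappa-4})$. In the sketch of Theorem 1, an expected fraction $1-o(1)$ of the draws are counted exactly after every stream over them.*

Theorem 1(b) also has a geometric form. The probability that a Gaussian direction is maximized over $B$ at $x$ is the external angle of the polytope $\operatorname{conv}B$ at $x$, and it is at least $p_T(x)$. Our proof shows that for $\zeta\le\zeta_0$, all but $N^{1-c_0}$ vertices have external angle at least $N^{-\kappa-\epsilon}$.

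### 3.2 A matching lower bound

**Theorem 3** *Fix $\zeta$ and $\epsilon$, and let $M\ge N$ and $d\ge2M+1$. For every saturating threshold sketch on $\mathbb R^d$ with $m\le N^{\kappa-\epsilon}$, there is a distribution on a universe, with atoms at most $1/M$, for which the following holds. Draw $N$ items from it. Frequencies can be assigned to them, independently of the wiring, so that the expected fraction of draws $x$ on which the readout returns $\min(f_x,3)$ is at most $1/4+o(1)$.*

Below the exponent $\kappa$, these sketches can thus be reduced to guessing among the four answers. Since $M$ is arbitrary, the exponent is optimal in Corollary 2 and in both parts of Theorem 1.

Here is the intuition for its value. Suppose that many stored items consist of a common vector $v$ plus mutually orthogonal parts. A neuron prefers $x$ to all of them with probability roughly $N^{-P}$, where

$$P=\frac{1-|v|^2}{|x-v|^2}.$$

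The choice $v=\zeta x$ gives the benchmark exponent, but it is tailored to a single $x$. A direction shared by many points of a universe has cosine at most about $\sqrt\zeta$ with them. At that angle, the maximum of $P$ is $1/\sqrt{1-\zeta}$. The work in Theorem 1 is to rule out all other arrangements.

### 3.3 Constant depression

The large value of $\beta$ in Theorem 1 cannot be replaced by a constant.

**Theorem 4** *Fix $\zeta$, $\epsilon$ and $0<\beta\le1$, and consider the Gaussian sketch for large $N$.*

*(a) Let $m=\lceil N^{1/(1-\zeta)+\epsilon}\rceil$. There are a threshold and a constant $c>0$ such that, for every $\mathcal X$ and $B$, all but $N^{1-c}$ points of $\mathcal X$ are each counted exactly, after every stream over $B$, with probability at least $1-\exp(-N^c)$.*

*(b) Let $m\le N^{1/(1-\zeta)-\epsilon}$, $k\ge1$ and $d\ge N+1$. There is a stream on $N$ items of a universe for which the expected fraction of miscounted items is $1-o(1)$.*

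The table evaluates the three asymptotic exponents at the two correlation cutoffs used to prepare the datasets in [1].

| Guarantee | Exponent of $N$ | $\zeta=0.7$ | $\zeta=0.8$ |
|---|---|---|---|
| Each stored item [1] | $(1+\zeta)/(1-\zeta)$ | 5.67 | 9 |
| Almost all stored items, constant $\beta$ | $1/(1-\zeta)$ | 3.33 | 5 |
| Almost all sampled items, $\beta=3\ln m$ | $1/\sqrt{1-\zeta}$ | 1.83 | 2.24 |

### 3.4 Arbitrary stored items at high correlation

Some restriction on $\zeta$ is necessary in Theorem 1(b).

**Theorem 5** *If $\zeta>(\sqrt5-1)/2$, there is $\kappa'>\kappa$ with the following property. For $d\ge N+1$ and every saturating threshold sketch with $m\le N^{\kappa'}$, some stream on at most $N$ items of a universe makes the readout miss $\min(f_x,3)$ on $\Omega(N)$ stored items in expectation.*

We have not optimized $\zeta_0$, and our proof gives a small value. For $\zeta>\zeta_0$, the best exponent for counting almost all of an *arbitrary* stored set lies between $\kappa$ and $\kappa^2$. We do not determine it.

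### 3.5 Earlier work

Bloom filters [2], count-min sketches [3] and their successors [4,5] use hash functions or random codes that ignore the geometry of the inputs, so correlation costs them nothing. The large-$\beta$ readout (2) is essentially the count-min rule.

Similarity-preserving filters [1,6,7] are usually analyzed through pairwise collision probabilities. The benchmark exponent comes from the two-point Gaussian calculation familiar from near-neighbor search [8]. Theorem 4(a) applies Slepian's comparison [9] in a manner close to classical Gaussian signal design [10]. We know of no earlier source for the exponent $1/\sqrt{1-\zeta}$ in this problem.

The proof of Theorem 1 borrows the representation of entropy by drifts [11], the Gaussian-channel view of stochastic localization [12], information bounds on selection bias [13], and Maurey's sampling method [14].

## 4. Note 3: Proof details

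### 4.1 Four lemmas

Write $\gamma_d$ for standard Gaussian measure, $H$ for entropy in nats, and $\mathrm{KL}$ for relative entropy.

**Lemma 6 (From means to probabilities)** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and Lipschitz, and let $\mathrm{KL}(\nu\|\gamma_d)<\infty$. For $0<p<1$,*

$$-\ln\gamma_d(\varphi\le\mathbb E_\nu\varphi)\le\frac1p\Big(\mathrm{KL}(\nu\|\gamma_d)+\ln\frac1{1-p}\Big).$$

PROOF: The function $\Psi(s)=\gamma_d(\varphi\le s)$ is log-concave, because marginals of log-concave functions are log-concave [15]. Since $\gamma_d(\Psi(\varphi)\le u)\le u$, we have $\mathbb E_{\gamma_d}\Psi(\varphi)^{-p}\le1/(1-p)$. The variational formula for relative entropy gives

$$p\,\mathbb E_\nu[-\ln\Psi(\varphi)]\le \mathrm{KL}(\nu\|\gamma_d)+\ln\frac1{1-p}.$$

Apply Jensen's inequality to $-\ln\Psi$. $\square$

**Lemma 7 (Correlation with noise)** *Let $W$ be a standard Brownian motion in $\mathbb R^d$ for a filtration $(\mathcal F_r)$. Let $Y$ be a random unit vector with finitely many values, and put $y_r=\mathbb E[Y|\mathcal F_r]$. Then*

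$$(\mathbb E\,W_1\cdot Y)^2\le2H(Y|\mathcal F_0)\Big(1-\int_0^1\mathbb E|y_r|^2dr\Big).$$

PROOF: For $0\le i<n$, let $D_i=W_{(i+1)/n}-W_{i/n}$ and $v_i=\mathbb E[D_i|\mathcal F_{i/n},Y]$. Then $\mathbb E\,D_i\cdot Y=\mathbb E\,v_i\cdot(Y-y_{i/n})$. A distribution with mean $v$ has relative entropy at least $n|v|^2/2$ from $N(0,I_d/n)$. Therefore

$$\tfrac n2\mathbb E|v_i|^2\le I(D_i;Y|\mathcal F_{i/n})\le H(Y|\mathcal F_{i/n})-H(Y|\mathcal F_{(i+1)/n}).$$

Summing and using Cauchy–Schwarz gives

$$(\mathbb E\,W_1\cdot Y)^2\le2H(Y|\mathcal F_0)\cdot\frac1n\sum_i\big(1-\mathbb E|y_{i/n}|^2\big).$$

The function $r\mapsto\mathbb E|y_r|^2$ is monotone, so these Riemann sums converge. $\square$

**Lemma 8 (Partial descriptions)** *Let $X$ be uniform on $A\subset\mathcal X$. Suppose that, given $X=x$, an observation $D$ has density $\Lambda(x,\cdot)$ with respect to a fixed probability measure $\mu$. Suppose also that $\Lambda(X,D)\le K$ with probability at least $1-p$. Let $X'$ be a conditionally independent copy of $X$ given $D$, and let $\hat X=\mathbb E[X|D]$. Then $\Pr(X'=X)\le p+K/|A|$, and*

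$$|\hat X|^2\le\zeta+\Pr(X'=X|D),\qquad X\cdot\hat X\le\zeta+\Pr(X'=X|X,D).$$

PROOF: The probability that $X'=X$ and $\Lambda(X,D)\le K$ equals

$$\int\sum_{x:\,\Lambda(x,D)\le K}\frac{\Lambda(x,D)}{|A|}\Pr(X'=x|D)\,d\mu\le\frac K{|A|}.$$

The other two claims are conditional expectations of the inequality $X\cdot X'\le\zeta+\mathbf 1(X'=X)$. $\square$

**Lemma 9 (Stratified samples)** *Let $\pi$ be a distribution on at most $N$ unit vectors, with mean $v$ and entropy $(1-t)\ln N$. For every $n\ge1$ there are independent $Y_1,\dots,Y_n$, whose laws $\pi_i$ average to $\pi$, such that:*

*(a) Their average $\bar Y$ has mean $v$, and $\mathbb E|\bar Y-v|^2\le(1-|v|^2)/n$.*

*(b) Almost surely, $\prod_{i<n}N\pi_i(Y_i)\le(en)^nN^{nt}$.*

PROOF: Order the support by increasing probability, and let $Y(u)$, $0<u<1$, be the quantile map. Put $Y_i=Y(U_i)$, where the $U_i$ are independent and uniform on $((i-1)/n,i/n)$. Part (a) follows from the law of total variance.

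The function $g(u)=\max\{0,\ln(N\pi(Y(u)))\}$ is nondecreasing. We have $\sum_y\pi(y)\ln(N\pi(y))=t\ln N$, and each term is at least $-1/(eN)$. Hence $\int_0^1g\le t\ln N+1$.

For $i<n$, the value $g(U_i)$ is at most the average of $g$ over the next interval. Thus $\sum_{i<n}g(U_i)\le n(t\ln N+1)$. Part (b) follows because $\pi_i\le n\pi$. $\square$

### 4.2 The structure of exceptional inputs

Choose a fixed $\eta>0$ with $(1+\eta)^2\kappa<\kappa+\epsilon/2$, and set

$$T=(1+\eta)\tau L,\qquad E=\{x\in\mathcal X:p_T(x)<N^{-\kappa-\epsilon/2}\}.$$

For large $N$ we have $k\ge1$. A point outside $E$ has no pristine neuron with probability at most $\exp(-N^{\epsilon/2})$. By (2), proving Theorem 1 therefore amounts to bounding $|E|$.

Let $G_r=W_r/L$ for $0\le r\le1$, where $W$ is a standard Brownian motion. Let $P_x$ denote projection onto $x^\perp$. For scalar or vector processes, write $\langle U,V\rangle=\mathbb E\int_0^1U_r\cdot V_r\,dr$, with associated norm $\|\cdot\|$. Random vectors are treated as constant processes.

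**Lemma 10 (A competing item)** *For large $N$, each $x\in E$ admits a random $Y\in B\setminus\{x\}$, chosen from the path $G$ and extra randomness, with the following property. Put $y_r=\mathbb E[Y|G_{\le r}]$, $\rho(x)=\mathbb E\,x\cdot Y$ and $h(x)=\|P_xy\|$. Then*

$$\mathbb E\,G_1\cdot Y\ge\tau(1-\rho(x))+a\,h(x)+\eta(1-\zeta)-2/L.\tag{3}$$

PROOF: For large $N$ the set $B\setminus\{x\}$ is nonempty, since otherwise $x\notin E$. Define the convex function

$$\varphi(g)=\max_{y\in B\setminus\{x\}}\big[(1+\eta)\tau\,x\cdot y+P_xg\cdot y\big].$$

The row $\theta=LG_1$ is pristine for $x$ if

$$T\le\theta\cdot x\le T+1\qquad\text{and}\qquad\varphi(G_1)\le(T-1)/L.$$

These events are independent, and the first has probability $N^{-(1+\eta)^2\tau^2-o(1)}$.

Let $\xi$ be a progressively measurable drift with $\|\xi\|\le(1+\eta)a$. The law of $W_1+L\int_0^1\xi_r\,dr$ has relative entropy at most $L^2\|\xi\|^2/2\le(1+\eta)^2a^2\ln N$ from $\gamma_d$ [11].

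Suppose that $\mathbb E\,\varphi(G_1+\int\xi)\le(T-1)/L$. Lemma 6, with $p=1-1/L$, then gives the second event probability at least $N^{-(1+\eta)^2a^2-o(1)}$. Thus $p_T(x)\ge N^{-(1+\eta)^2\kappa-o(1)}$, contrary to $x\in E$. We conclude that

$$\inf_\xi\max_Y\mathbb E\Big[(1+\eta)\tau\,x\cdot Y+P_x\Big(G_1+\int\xi\Big)\cdot Y\Big]\ge(1+\eta)\tau-\frac1L.$$

A randomized choice of $Y$ is a map from paths to the probability simplex on $B\setminus\{x\}$. These maps form a convex, weakly compact subset of $L^2$. The drifts form a convex set, and the payoff is affine and weakly continuous in each argument separately. Sion's minimax theorem [16] therefore supplies a single $Y$ that works for all $\xi$.

For this $Y$, the drift contributes $\langle\xi,P_xy\rangle$, whose minimum is $-(1+\eta)a\,h(x)$. Replacing $P_xG_1$ by $G_1$ changes the payoff by at most $1/L$. Hence

$$\mathbb E\,G_1\cdot Y\ge(1+\eta)\big[\tau(1-\rho(x))+a\,h(x)\big]-2/L.$$

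The bracket is at least $1-\zeta$, which gives (3). $\square$

For this choice of $Y$, also define

$$v(x)=\mathbb EY,\qquad\lambda(x)=|v(x)|,\qquad t(x)=1-H(Y)/\ln N.$$

We prove both parts of Theorem 1 by contradiction, along a sequence of counterexamples with $N\to\infty$. Divide the range of $(\rho(x),h(x),\lambda(x),t(x))$ into cubes of side $1/L$. Some cube corresponds to a set $A\subset E$ with $|A|\ge|E|N^{-o(1)}$. Along a subsequence, the four quantities converge uniformly on $A$ to constants $\rho,h,\lambda,t$.

In the next two subsections, $X$ is uniform on $A$. We pass to further subsequences so that each bounded scalar under discussion converges. Relations between such scalars are stated for their limits.

### 4.3 Proof of Theorem 1(a) and Corollary 2

Suppose that $|E|>N^{2\kappa+4}$. Put $h_0=\sqrt{\lambda^2-\rho^2}$ and $R=\tau(1-\rho)+ah_0$. Jensen's inequality gives $h\ge h_0$ and $\|y\|\ge\lambda$. By (3) and Lemma 7,

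$$R^2<(1-t)(1-\lambda^2).\tag{4}$$

Take any fixed positive integer $n$ with $nt<2\kappa+3$. Given $X=x$, apply Lemma 9 to the law of its competing item, and let $D=(Y_1,\dots,Y_n)$. The density of $D$ relative to the uniform measure on $B^n$ is at most $N^{nt+1+o(1)}$, which is $o(|A|)$. Lemma 8 gives $\|\mathbb E[X|D]\|^2\le\zeta$.

Since $\rho=\langle X,\bar Y\rangle=\langle\mathbb E[X|D],\bar Y\rangle$, Cauchy–Schwarz yields

$$\rho^2\le\zeta\Big(\lambda^2+\frac{1-\lambda^2}n\Big).$$

By (1), this is equivalent to

$$\rho^2-4\tau^2a^2h_0^2\le4\tau^2a^2\,\frac{1-\lambda^2}n.\tag{5}$$

Let $\ell=\tau\rho-ah_0$, so that $R=\tau-\ell$. Expanding with $\tau^2-a^2=1$ gives

$$R^2-(1-\lambda^2)=\Big(a-\frac{\tau\ell}a\Big)^2-\frac{\rho(\rho-2\tau ah_0)}{a^2}.\tag{6}$$

We claim that

$$R^2\ge(1-\lambda^2)(1-4\tau^2/n).\tag{7}$$

There are three cases.

- If $\rho\le0$, then $R\ge\tau>1$.
- If $0<\rho\le2\tau ah_0$, the right side of (6) is nonnegative.
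- If $\rho>2\tau ah_0$, then $\rho(\rho-2\tau ah_0)\le\rho^2-4\tau^2a^2h_0^2$, and (7) follows from (5) and (6).

If $t=0$, let $n\to\infty$. Otherwise take $n=\lceil4\tau^2/t\rceil$, which is allowed because $nt<4\tau^2+t\le2\kappa+3$. In either case (7) contradicts (4). $\square$

For Corollary 2, form $E$ from all the draws except the $i$th. The $i$th draw is independent of this set, so it belongs to it with probability $o(1)$. Adding $x$ to the stored set does not change $p_T(x)$. Thus each draw has a pristine neuron with probability $1-o(1)$. $\square$

### 4.4 Proof of Theorem 1(b)

Now suppose that $|E|>N^{1-c_0}$. The set $A$ may be too small for the previous argument, because that many samples could identify $X$. We first observe $X$ through a noisy channel and show that (3) forces the competing item to have a special form. A smaller sample then rules out that form.

Put $\chi=\zeta^{1/4}+c_0$. We assume that $\chi$ is below a sufficiently small absolute constant. In particular, $\zeta\le1/2$ and $c_0<1/4$. The letter $C$ denotes absolute constants.

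Take $G$ independent of $X$, generate $Y$ by the rule that Lemma 10 assigns to $X$, and put $y_r=\mathbb E[Y|X,G_{\le r}]$. Then $\rho=\langle X,y\rangle$ and $h=\|P_Xy\|$. Write $\omega=\mathbb E\,G_1\cdot Y$ and $\eta'=\eta(1-\zeta)>0$. Inequality (3) and Lemma 7 give

$$\omega\ge\tau(1-\rho)+ah+\eta',\qquad\omega^2\le(1-t)(1-\|y\|^2).\tag{8}$$

**Step 1: A noisy observation.** Let $b=1-c_0$, and define

$$O_r=brX+G_r,\qquad\hat X_r=\mathbb E[X|O_{\le r}],\qquad\hat Y_r=\mathbb E[Y|O_{\le r}].$$

Given $X=x$, the density of $O_{\le r}$ relative to the law of $G_{\le r}$ is $\exp(L^2b\,x\cdot O_r-L^2b^2r/2)$. At $x=X$, this is $N^{b^2r+o(1)}$ with probability $1-o(1)$, uniformly in $r$. Since $b^2<1-c_0$, Lemma 8 applies with vanishing error.

The nondecreasing function $V(r)=\mathbb E|\hat X_r|^2$ is therefore at most $\zeta$. Set

$$\Delta=\zeta-\|\hat X\|^2\ge0,\qquad Q_r=\zeta-X\cdot\hat X_r.$$

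The process $Q$ has mean $\langle Q,1\rangle=\Delta$. By Lemma 8 it lies in $[0,2\sqrt\zeta]$, up to an error that vanishes in norm. Hence

$$\|Q\|^2\le2\sqrt\zeta\,\Delta.\tag{9}$$

The innovations theorem [17] says that $L\big(G_r+b\int_0^r(X-\hat X_s)ds\big)$ is a standard Brownian motion for the filtration of $O$. Put $\sigma=\langle X-\hat X,y\rangle$, which also equals $\langle X-\hat X,Y\rangle$. Lemma 7, with $H(Y)\le\ln N$, shows that

$$g:=\sqrt{1-\|\hat Y\|^2}-\omega-b\sigma\ge0.\tag{10}$$

Let $q=1/(1+S)$, and decompose

$$\delta:=y-q\hat X=\delta_0+\delta_1,\qquad\delta_0=\hat Y-q\hat X,\qquad\delta_1=y-\hat Y.$$

Since $\hat Y_r=\mathbb E[y_r|O_{\le r}]$, the process $\delta_1$ is orthogonal to both $\hat X$ and $\hat Y$. In particular, $\langle\hat X,\hat Y\rangle=\rho-\sigma$.

By (8), we have $1/2\le\omega\le1$ and $1-\|y\|^2-\omega^2\ge t\omega^2\ge t/4$. By (10), we have $1-\|\hat Y\|^2-\omega^2\le2(\sigma_++g)$, where $\sigma_+=\max(\sigma,0)$. Together these give

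$$\|\delta_1\|^2+t/4\le2(\sigma_++g).\tag{11}$$

**Step 2: The form of the competing item.** Jensen's inequality and $\|\hat X\|^2\le\zeta\le1/2$ give

$$\|P_X\hat X\|^2\le\|\hat X\|^2-\|\hat X\|^4\le\zeta(1-\zeta).$$

Also $a/\sqrt{\zeta(1-\zeta)}=\tau q\kappa$, by (1). Therefore

$$ah\ge\tau q\kappa\,\langle P_Xy,P_X\hat X\rangle=\tau q\kappa\big(S^2\rho-\sigma+\langle X\cdot y,Q\rangle\big).$$

We have $X\cdot y=X\cdot\delta+q(\zeta-Q)$. So (9) implies

$$\langle X\cdot y,Q\rangle\ge-\|\delta\|\|Q\|-\|Q\|^2\ge-C\chi(\|\delta\|^2+\Delta).$$

Using $1-qS=q$ and $q(1+\kappa)=\kappa$, we obtain

$$\tau(1-\rho)+ah\ge\tau-\tau q\langle\hat X,\hat Y\rangle-\tau\kappa\sigma-C\chi(\|\delta\|^2+\Delta).$$

In the other direction, (10) and the arithmetic–geometric mean inequality give

$$\omega\le\frac1{2\tau}+\frac\tau2(1-\|\hat Y\|^2)-b\sigma-g.$$

Substitute both bounds into the first inequality of (8). Since $\tau/2-1/(2\tau)=\tau q^2\zeta/2$, completing the square yields

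$$\eta'+g+\frac\tau2\big(q^2\Delta+\|\delta_0\|^2\big)\le(\tau\kappa-b)\sigma+C\chi(\|\delta\|^2+\Delta).$$

Here $0<\tau\kappa-b\le C\chi$. By (11), the right side is at most $C\chi(\sigma_++g+\|\delta_0\|^2+\Delta)$. For small $\chi$, the last three terms can be absorbed on the left. Because $\eta'>0$, we conclude that

$$\sigma>0,\qquad\Delta\le C\chi\sigma,\qquad\|\delta\|^2+t\le C_1\sigma,\tag{12}$$

where $C_1$ is an absolute constant and the last bound uses (11) again. Note also that $\sigma\le\rho+\|\hat X\|\le2\sqrt\zeta$.

**Step 3: Replacing the noise.** Let $O'$ be a second observation of the same $X$, with fresh noise, and put $U=\mathbb E[X|O'_{\le1/4}]$. Monotonicity of $V$ gives $\zeta-V(1/4)\le4\Delta$. Since $\hat X$ is a martingale,

$$\|\hat X-\hat X_{1/4}\|^2=\int_0^1|V(r)-V(1/4)|\,dr\le5\Delta.$$

The posterior mean given both $O_{\le1/4}$ and $O'_{\le1/4}$ has squared norm at most $\zeta$, by Lemma 8 with $K=N^{1/2+o(1)}$. By orthogonality, it lies within $2\sqrt\Delta$ of both $\hat X_{1/4}$ and $U$. Thus $\|\hat X-U\|\le7\sqrt\Delta$.

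Write $v=v(X)$. Since $\mathbb E[y_r|X,U]=v$, the bounds (12) give

$$\|v-qU\|\le\|y-qU\|\le\|\delta\|+7\sqrt\Delta\le C\sqrt\sigma.\tag{13}$$

Moreover, $\langle U-\hat X,\hat X\rangle\le(\|U\|^2-\|\hat X\|^2)/2\le\Delta/2$. It follows that

$$\sigma-\langle X-U,v\rangle=\langle U-\hat X,q\hat X+\delta\rangle\le\Delta+7\sqrt\Delta\,\|\delta\|\le C\sqrt\chi\,\sigma.\tag{14}$$

**Step 4: Sampling.** Let $n=\lfloor1/(2C_1\sigma)\rfloor$, a fixed integer. For small $\chi$ we have $n\ge2$, $1/n\le4C_1\sigma$ and $nt\le1/2$. Given $X$, draw $Y_1,\dots,Y_n$ by applying Lemma 9 to the conditional law of $Y$, using fresh randomness.

Let $D=(O'_{\le1/4},Y_1,\dots,Y_{n-1})$. Lemma 8 applies with $K=N^{3/4+o(1)}$, so

$$\|\mathbb E[X|D]-U\|^2\le\zeta-V(1/4)\le4\Delta.$$

The vector $Z=\bar Y-Y_n/n$ is a function of $D$, and $\|Z-v\|\le2/\sqrt n$. Also $\langle X-U,U\rangle=0$, and $\langle X-U,Y_n\rangle\le\zeta+\|U\|\le2\sqrt\zeta$ because $Y_n\ne X$. Using (12) and (13),

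$$\begin{aligned}\langle X-U,v\rangle&=\langle\mathbb E[X|D]-U,Z-qU\rangle+\frac1n\langle X-U,Y_n\rangle\\&\le2\sqrt\Delta\Big(\frac2{\sqrt n}+C\sqrt\sigma\Big)+\frac{2\sqrt\zeta}n\le C\sqrt\chi\,\sigma.\end{aligned}$$

Together with (14), this gives $\sigma\le C\sqrt\chi\,\sigma$. For small $\chi$, that contradicts $\sigma>0$. None of the constants depended on $\epsilon$, so $\zeta_0$ and $c_0$ can be chosen as absolute constants. $\square$

### 4.5 Proof of Theorem 3

Choose a uniformly random orthonormal system $u,e_1,\dots,e_M,e'_1,\dots,e'_M$. With $\lambda=\sqrt\zeta/(1+S)$, define *targets* $x_i$ and *masks* $y_i$ by

$$x_i=\sqrt\zeta\,u+Se_i,\qquad y_i=\lambda u+\sqrt{1-\lambda^2}\,e'_i.$$

Inner products between distinct points equal $\zeta$, $\lambda\sqrt\zeta$ or $\lambda^2$, so these points form a universe. Since $\lambda^2=(1-S)/(1+S)$,

$$x_i-\lambda u=S(\lambda u+e_i),\qquad\frac{1-\lambda^2}{|x_i-\lambda u|^2}=\kappa.\tag{15}$$

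Each draw is a uniform mask with probability $1/\ln N$ and a uniform target otherwise. With probability $1-o(1)$, at least $N/(2\ln N)$ distinct masks are drawn, because the expected number of coinciding pairs of mask draws is at most $N/\ln^2N$. Give each drawn mask frequency $F$. Give the distinct drawn targets independent uniform frequencies in $\{0,1,2,3\}$.

Condition on the wiring and on drawn indices that include this many masks. Fix a target $x$ and a neuron with row $\theta$. If the neuron fires on $x$ and on no drawn mask, then $\theta\cdot x>\theta\cdot y_i$ for every drawn mask. This is impossible if $\theta=0$. Otherwise the condition depends only on the direction of $\theta$, which is uniform relative to the orthonormal system. We may therefore compute its probability with $\theta\sim N(0,I_d)$.

Choose $0<\eta<1$ with $(1-\eta)^2\kappa>\kappa-\epsilon$. For large $N$, except with probability $\exp(-N^\eta)$, some drawn mask has $\theta\cdot e'_i\ge(1-\eta)L$. In that case the condition requires

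$$\theta\cdot(x-\lambda u)\ge(1-\eta)L\sqrt{1-\lambda^2}.\tag{16}$$

By (15), this has probability at most $N^{-(1-\eta)^2\kappa}$.

A union bound over the neurons shows that, with probability $1-o(1)$, the masks saturate the entire tag of $x$. This event does not involve $f_x$, and on it no weight depends on $f_x$. The readout is therefore correct with probability at most $1/4+o(1)$.

Masks make up an expected fraction $o(1)$ of the draws. Averaging over the draws and then fixing a suitable orthonormal system completes the proof. $\square$

### 4.6 Proof of Theorem 4

Let $G_1,\dots,G_n$ be standard normal variables with all pairwise correlations equal to $\zeta$. For $i\ge2$ we can write

$$G_i=\zeta G_1+\sqrt{\zeta(1-\zeta)}\,g+Sg_i,\tag{17}$$

where $G_1,g,g_2,\dots,g_n$ are independent standard normals. Recall that $\kappa^2=1/(1-\zeta)$.

For part (a), take $T=\sqrt{\kappa^2+\epsilon/2}\,L$, so that $k=N^{\epsilon/2-o(1)}$. Choose a constant $c_1>0$ with $(1-\zeta)T>(1+3c_1)SL$. Suppose that $n\le2N$. Conditionally on $G_1\ge T$, Gaussian tail bounds give

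$$G_1\le T+c_1SL,\qquad g\le c_1SL,\qquad\max_ig_i\le(1+c_1)L,$$

except with probability $N^{-c_2}$ for some $c_2>0$. When these bounds hold, (17) shows that no other $G_i$ reaches $T$.

Now let $E=\{x:p_T(x)<(1-\beta/10)k/m\}$. Choose $A\subset E$ of size $\min(|E|,N)$, and put $n=|A\cup B|$. Let $K$ be the number of points of $A\cup B$ on which one neuron fires. Let $K^*$ be the number of the $G_i$ that reach $T$.

Slepian's inequality [9] says that increasing the correlations of standard normal variables decreases the probability that their maximum reaches $T$. Thus $\Pr(K\ge1)\ge\Pr(K^*\ge1)$. Since $\mathbb EK=\mathbb EK^*$, we have $\mathbb E(K-1)_+\le\mathbb E(K^*-1)_+$. Consequently,

$$|A|\frac{\beta k}{10m}\le\mathbb E[K\mathbf 1(K\ge2)]\le2\mathbb E(K-1)_+\le2\mathbb E(K^*-1)_+\le\frac{2nk}mN^{-c_2}.$$

For large $N$ this forces $|A|<N$, and hence $|E|=|A|=O(N^{1-c_2})$.

Let $x\notin E$. By Chernoff bounds, except with probability $e^{-\Omega(k)}$, its tag has at most $(1+\beta/10)k$ neurons, of which at least $(1-\beta/5)k$ are pristine. The unrounded estimate is then within $1/4$ of $f_x$. This proves (a).

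For part (b), use the $N$ items $\sqrt\zeta\,u+Se_i$. Designate $\lceil N/\ln N\rceil$ of them as masks, and repeat each mask $\lceil\beta^{-1}\ln(mN)\rceil$ times. Present every other item once.

Since $k\ge1$, we have $T\le\sqrt{2\ln m}$. Hence $(1-\zeta)T\le(1-c_3)SL$ for a constant $c_3>0$. The largest $g_i$ among the masks is $(1-o(1))L$ in probability. By (17), a neuron that fires on a given non-mask $x$ therefore also fires on a mask with conditional probability $1-o(1)$.

Markov's inequality shows that, with probability $1-o(1)$, only $o(k)$ neurons in the tag of $x$ escape the masks. The remaining neurons of the tag have total weight at most $1/N$. Thus $w\cdot z/k\to0$ in probability, and the estimate diverges although $f_x=1$. $\square$

### 4.7 Proof of Theorem 5

Define acute angles by $\cos\psi=\sqrt\zeta$ and $\cos\alpha=\zeta$. The hypothesis $\zeta^2+\zeta>1$ is equivalent to $\psi+\alpha<\pi/2$.

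Store $\lfloor N/3\rfloor$ targets and $\lfloor N/3\rfloor$ masks, constructed as in Section 4.5. For each target $x_i$, also store a companion

$$x'_i=\cos(\psi+\alpha)\,u+\sin(\psi+\alpha)\,e_i.$$

We have $x_i\cdot x'_i=\zeta$. Every other inner product between distinct points is a product of two $u$-coordinates in $[0,\sqrt\zeta]$, so these points form a universe. Give masks and companions frequency $F$. Give the targets independent uniform frequencies in $\{0,1,2,3\}$.

In the plane spanned by $u$ and $e_i$, consider the closed convex set

$$K=\big\{v:\ v\cdot(x_i-\lambda u)\ge\sqrt{1-\lambda^2},\quad v\cdot(x_i-x'_i)\ge0\big\}.$$

By (15), the point of the first halfplane nearest the origin has squared norm $\kappa$ and direction $\lambda u+e_i$. This direction makes angle $\pi/4+\psi/2$ with $u$. The bisector of $x_i$ and $x'_i$ makes the smaller angle $\psi+\alpha/2$, so this nearest point violates the second constraint. Since the nearest point is unique, $\kappa''=\operatorname{dist}(0,K)^2>\kappa$.

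Choose $\kappa'$ and $0<\eta<1$ with $\kappa<\kappa'<(1-\eta)^2\kappa''$. As in Section 4.5, we may treat each row $\theta$ as Gaussian. Outside an event of probability $\exp(-N^\eta)$, a neuron that fires on $x_i$ but on neither its companion nor any mask satisfies (16) and $\theta\cdot x_i>\theta\cdot x'_i$. The projection of $\theta$ onto the plane then lies in $(1-\eta)LK$. By convexity, this has probability at most $N^{-(1-\eta)^2\kappa''}$.

The union bound and averaging argument of Section 4.5 now give a stream on which an expected fraction at least $3/4-o(1)$ of the targets are miscounted. $\square$
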